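# Direct Proofs of the Π-Criterion and of Optimality Conditions for Periodic Control of Functional Differential Systems

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let a period $\tau>0$ and a delay $r>0$ be given, and write $x_t(\theta):=x(t+\theta)$ for $\theta\in[-r,0]$. Among the $\tau$-periodic pairs $(x,u)$ satisfying

$$\dot x(t)=f(x_t,u(t)), \tag{1.1}$$

one seeks to minimize

$$\frac1\tau\int_0^\tau g(x(t),u(t))\,dt. \tag{1.2}$$

An optimal steady state is called *proper* if some periodic pair has smaller cost. For unconstrained controls, and under a nonresonance condition, the Π-Criterion says that this is the case whenever a certain $m\times m$ matrix $\Pi(2\pi/\tau)$ has a negative direction.

For ordinary differential equations the criterion originates with Guardabassi [7] and Bittanti, Fronza, and Guardabassi [2], and was justified by Bernstein and Gilbert [1]. Sincic and Bailey [14] obtained it formally for delay equations. The rigorous result for (1.1) is Theorem 6.1 of Colonius [4], the theorem to which that paper leads. Its proof passes through a first order condition [4, Theorem 3.2] and a second order condition [4, Theorem 5.2] for general periodic optima. These rest on multiplier theorems in Banach spaces [12, 15], on the duality theory of structural operators, and on a comparison of the multipliers for two formulations of the problem.

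Section 5 below proves the Π-Criterion without any of this. A Fourier series and the contraction principle give an exact periodic response to a small sinusoidal control. Along this response $f$ has mean zero, so a constant linear combination of its components can be subtracted from $g$. Taylor's formula then gives the cost up to $o(\varepsilon^2)$, with $\Pi$ as the second order coefficient. No adjoint equation, infinite dimensional multiplier, or initial value problem occurs. We keep the nonresonance condition of [4], and need only that $f$ and $g$ be twice differentiable at the steady state. **The complete proof consists of Lemma 2.1 and Section 5.**

Sections 3 and 4 give short proofs of the two general optimality conditions, under the differentiability and normality hypotheses of [4] but without its restriction $\tau\geq r$. Here the adjoint variable is defined as the function representing a functional on $L_1$, and its equation is found by testing against periodic functions. This replaces the structural theory. The signs printed in [4] are not mutually consistent, and Remarks 3.1 and 5.1 give the necessary corrections.

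Several of the ideas are old. Sinusoidal perturbation of the second variation is the original idea behind the criterion [2, 7, 14]. Lemma 2.1 is a form of Lyusternik's theorem [9]. The solvability of nonresonant linear equations is classical [8], and Sieber [13] treats periodic delay problems by Fourier projections and contraction. The compactness argument in Lemma 3.1 and the treatment of the abnormal case come from [4]. Massas and Margaliot [10, 11] have recently given related expansions of average outputs for stable linear systems with nonlinear output and for nonlinear cascades. What is offered here is the shorter route. I know of no equally short rigorous proof for (1.1), although I have not compared it with the full texts of the later works [5, 6].

### Notation

We put $C:=C(-r,0;\mathbb R^n)$. The spaces of continuous and of continuously differentiable $\tau$-periodic vector functions, with their usual norms, are $C_\tau$ and $C^1_\tau$. For $x\in\mathbb R^n$, the constant function with value $x$ is $\bar x\in C$. The symbols $\mathscr D$ and $\mathscr D_i$ denote Fréchet derivatives and partial derivatives, never taken with respect to time. The transpose is marked by ${}^{\mathrm T}$ and the conjugate transpose by ${}^*$. "Optimal" may always be read as "locally optimal in the supremum norms."

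## 2. PRELIMINARIES

As in [4], the general problem admits time dependence and a control constraint.

(P) Minimize $G(x,u):=\frac1\tau\int_0^\tau g(x(t),u(t),t)\,dt$ subject to

$$\dot x(t)=f(x_t,u(t),t)\quad\text{a.e. on }[0,\tau],\qquad x_0=x_\tau,$$

$$u\in Q:=\{u\in L_\infty(0,\tau;\mathbb R^m):u(t)\in\Omega(t)\text{ a.e.}\}.$$

The sets $\Omega(t)\subset\mathbb R^m$ are closed and convex and depend measurably on $t$. All data are extended periodically. For every $\tau>0$, the condition $x_0=x_\tau$ says exactly that $x$ is the restriction to $[-r,\tau]$ of a $\tau$-periodic function.

A map $E$ between Banach spaces is *strictly differentiable* at $z^0$, with bounded linear derivative $A$, if the Lipschitz constant of $z\mapsto E(z^0+z)-Az$ on the ball $\|z\|\leq\rho$ tends to zero with $\rho$. By the mean value inequality, this holds if $\mathscr DE$ exists near $z^0$ and is continuous at $z^0$.

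LEMMA 2.1. *Let $Z,Y$ be Banach spaces. Let $E$ map a neighborhood of $z^0\in Z$ into $Y$, vanish at $z^0$, and be strictly differentiable there with derivative $A$. Suppose that $K:Y\to Z$ is Lipschitz, with $K(0)=0$ and $AK(h)=h$ for all $h$. If $Aw=0$, then for small $\varepsilon>0$ there is $h_\varepsilon=o(\varepsilon)$ such that*

$$E(z^0+\varepsilon w+K(h_\varepsilon))=0.$$

*Proof.* With $N(z):=E(z^0+z)-Az$, the equation reads

$$h=-N(\varepsilon w+K(h)).$$

On the ball $\|h\|\leq\varepsilon$ the argument of $N$ is $O(\varepsilon)$. On this ball the right side therefore has norm $o(\varepsilon)$ and Lipschitz constant $o(1)$. The contraction principle gives a fixed point, which is $o(\varepsilon)$. ∎

## 3. FIRST ORDER CONDITIONS FOR PERIODIC OPTIMA

Fix a feasible pair $(x^0,u^0)$ of (P), and put $z^0:=(x^0_0,u^0)$.

In this section and the next we follow a convention which is tacit in [4]. The derivatives of $f$ and $g$ occurring in a statement exist and are measurable and essentially bounded along $(x^0,u^0)$, and integrals of $f$ and $g$ may be differentiated under the integral sign. Dominated convergence gives the last property if these derivatives are uniformly bounded near the pair. The assumptions carry their labels from [4].

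(A1) The initial value problem with $x_0=\phi$ has a unique solution $S(\phi,u)$, and $S:C\times L_\infty\to C(-r,\tau;\mathbb R^n)$ is of class $C^1$.

(A2) $G$ is of class $C^1$.

Let $L(t),B(t),g_x(t),g_u(t)$ be the values of $\mathscr D_1f,\mathscr D_2f,\mathscr D_1g,\mathscr D_2g$ along the pair. Differentiating the integrated system equation shows that $\zeta=\mathscr DS(z^0)(\phi,v)$ is the solution of

$$\dot\zeta(t)=L(t)\zeta_t+B(t)v(t) \tag{3.1}$$

with $\zeta_0=\phi$. Thus the periodicity constraint $E(\phi,u):=\phi-S(\phi,u)_\tau$ has the derivative $A(\phi,v)=\zeta_0-\zeta_\tau$ at $z^0$. Introduce the convex cones

$$V:=\{\alpha(u-u^0):\alpha\geq0,\ u\in Q\},\qquad \Gamma:=C\times V.$$

The normality condition is

(A3) $A\Gamma=C$.

LEMMA 3.1. *Assume* (A1). *Then $M:=A(C\times\{0\})$ is closed and has finite codimension. If* (A3) *also holds, then:*

(i) *$A$ has a Lipschitz right inverse $K:C\to\Gamma$ with $K(0)=0$;*

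(ii) *for each $w\in\Gamma$ with $Aw=0$ there are points $z^\varepsilon=z^0+\varepsilon w+o(\varepsilon)$ in $C\times Q$ with $E(z^\varepsilon)=0$.*

*Proof.* Write $A(\phi,0)=(I-\Phi)\phi$, where $\Phi$ is the period map of (3.1) with $v=0$. If $k\tau\geq r$, then $\Phi^k$ is compact by the Arzelà–Ascoli theorem. By Riesz–Schauder theory, $I-\Phi$ has finite dimensional kernel and closed range of finite codimension. Hence there are a bounded operator $K_0$, finitely many $e_j\in C$, and bounded functionals $\beta_j$ with

$$h=(I-\Phi)K_0h+\sum_j\beta_j(h)e_j,\qquad h\in C.$$

Under (A3), choose $w_j^\pm\in\Gamma$ with $Aw_j^\pm=\pm e_j$. Then (i) holds with

$$K(h):=(K_0h,0)+\sum_j\big[\max\{\beta_j(h),0\}\,w_j^++\max\{-\beta_j(h),0\}\,w_j^-\big].$$

For (ii), apply Lemma 2.1. The resulting control is $u^0$ plus a combination of finitely many fixed elements of $V$, with nonnegative coefficients tending to zero. By convexity it lies in $Q$ for small $\varepsilon$. ∎

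Write $L(t)\phi=\int_{-r}^0d_\theta\eta(t,\theta)\phi(\theta)$. The kernel $\eta$ is measurable, has uniformly bounded variation in $\theta$, and is left continuous in $\theta$ on $(-r,0)$. It is zero for $\theta\geq0$ and equals $\eta(t,-r)$ for $\theta\leq-r$. The adjoint equation is

$$\frac d{ds}\Big\{y(s)+\int_s^{\tau+r}\eta(t,s-t)^{\mathrm T}y(t)\,dt\Big\}=\frac{l_0}\tau g_x(s)^{\mathrm T},\qquad s\leq\tau, \tag{3.2}$$

where the expression in braces is required to be locally absolutely continuous.

LEMMA 3.2. *A bounded measurable $\tau$-periodic function $y$ agrees a.e. with a $\tau$-periodic solution of* (3.2) *if and only if*

$$\int_0^\tau\Big[\frac{l_0}\tau g_x\xi+y^{\mathrm T}(\dot\xi-L(t)\xi_t)\Big]dt=0\qquad\text{for all }\xi\in C^1_\tau. \tag{3.3}$$

*Such a solution is left continuous and locally of bounded variation.*

*Proof.* By a partition of unity, the elements of $C^1_\tau$ are exactly the sums $\xi=\sum_{k\in\mathbb Z}\psi(\cdot+k\tau)$, where $\psi$ is $C^1$ with compact support in $(-\infty,\tau)$. Integration by parts gives

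$$L(t)\psi_t=-\int_{-\infty}^t\eta(t,s-t)\dot\psi(s)\,ds,$$

and this vanishes for $t\geq\tau+r$. Let $W(s)$ be the integral in (3.2). By periodicity and Fubini's theorem, the left side of (3.3) equals

$$\int_{\mathbb R}\Big[\frac{l_0}\tau g_x\psi+(y+W)^{\mathrm T}\dot\psi\Big]ds.$$

So (3.3) is (3.2) in the sense of distributions.

For $s\geq s_0$, the lower limit in $W(s)$ may be replaced by $s_0$. Hence $W$ inherits local bounded variation from $\eta$, and is left continuous by dominated convergence. The representative of $y$ for which $y+W$ is locally absolutely continuous has the same two properties. Being left continuous and periodic a.e., it is periodic everywhere. ∎

Nontriviality is expressed in [4] through the function

$$\chi(\theta):=y(\tau)-\int_0^r[\eta(\tau+\alpha,\theta-\alpha)-\eta(\tau+\alpha,-\alpha)]^{\mathrm T}y(\tau+\alpha)\,d\alpha,\qquad\theta\in[-r,0),$$

which is denoted there by $F^{\mathrm T}(t_1)y^{t_1}$.

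THEOREM 3.1. *Assume* (A1) *and* (A2), *and let $(x^0,u^0)$ be optimal for* (P). *Then there are $l_0\geq0$ and a $\tau$-periodic solution $y$ of* (3.2) *such that $(l_0,\chi)\neq(0,0)$ and, for almost every $t$,*

$$\Big[\frac{l_0}\tau g_u(t)-y(t)^{\mathrm T}B(t)\Big](u-u^0(t))\geq0\qquad\text{for all }u\in\Omega(t). \tag{3.4}$$

*Under* (A3) *one can take $l_0=1$.*

*Proof.* Let $J'$ be the derivative at $z^0$ of $(\phi,u)\mapsto G(S(\phi,u),u)$. We first find $l_0\geq0$ and $l\in C^*$, not both zero, with

$$l_0J'w\geq\langle l,Aw\rangle\qquad\text{for all }w\in\Gamma. \tag{3.5}$$

Suppose that (A3) fails. Since $A\Gamma+M=A\Gamma$, the image of $A\Gamma$ in the finite dimensional space $C/M$ is a convex cone different from the whole space. It lies in a half-space, which gives (3.5) with $l_0=0$.

Suppose that (A3) holds. By Lemma 3.1(ii) and optimality, $J'\geq0$ on $\Gamma\cap\ker A$. Consequently $p(h):=\inf\{J'w:w\in\Gamma,\ Aw=h\}$ satisfies

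$$-J'K(-h)\leq p(h)\leq J'K(h)\leq c\|h\|.$$

Thus $p$ is finite and sublinear. The Hahn–Banach theorem gives a linear $l\leq p$, necessarily bounded, and (3.5) holds with $l_0=1$.

Next, for $h\in L_1(0,\tau;\mathbb R^n)$ let $q^h$ solve $\dot q=L(t)q_t+h$, $q_0=0$. Gronwall's inequality gives $\|q^h\|_\infty\leq c\|h\|_{L_1}$. Hence there is $y\in L_\infty$, which we extend periodically, with

$$\int_0^\tau y^{\mathrm T}h\,dt=-\frac{l_0}\tau\int_0^\tau g_xq^h\,dt-\langle l,q^h_\tau\rangle\qquad\text{for all }h.$$

Given $\xi\in C^1(-r,\tau;\mathbb R^n)$ and $v\in V$, take $h=\dot\xi-L(t)\xi_t-Bv$. Then $\xi-q^h$ solves (3.1), and (3.5) with $w=(\xi_0,v)$ becomes

$$\int_0^\tau\Big[\frac{l_0}\tau(g_x\xi+g_uv)+y^{\mathrm T}(\dot\xi-L(t)\xi_t-Bv)\Big]dt\geq\langle l,\xi_0-\xi_\tau\rangle. \tag{3.6}$$

The three assertions are read off from this inequality.

*Adjoint equation.* Take $v=0$ and $\pm\xi\in C^1_\tau$. This gives (3.3), so Lemma 3.2 applies.

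*Condition* (3.4). A measurable multifunction with nonempty closed values in $\mathbb R^m$ has measurable selections $u_1,u_2,\dots$ whose values are dense in each of its values [3]. Choose these for $\Omega$. In (3.6) take $\xi=0$ and $v=\mathbf 1_D(u_j-u^0)$, where $D$ is any measurable set on which $u_j$ is bounded. This gives (3.4) for $u=u_j(t)$, for all $j$ and almost every $t$. Density gives it for all $u\in\Omega(t)$.

*Nontriviality.* Suppose that $l_0=0$ and $\chi=0$. Integrating (3.2) gives

$$y(s)+\int_s^\tau\eta(t,s-t)^{\mathrm T}y(t)\,dt=\chi(\max\{s-\tau,-r\})=0,\qquad s<\tau.$$

So $y=0$ by Gronwall's inequality, and (3.6) shows that $l$ annihilates every $\xi_0-\xi_\tau$. Every polynomial has the form $\xi(\theta)-\xi(\theta+\tau)$ with a polynomial $\xi$. Hence $l=0$, a contradiction. ∎

*Remark 3.1.* In [4, (3.10)] the term $y^{\mathrm T}B$ is printed with a plus sign. The minus sign agrees with [4, (5.5), (5.6)] and is forced by (3.2). For example, $\dot x=-x+u$, $g=x+u^2/2$, $\Omega=\mathbb R$ has the optimum $x=u=-1$, with $y=-l_0/\tau$. The plus sign would give $l_0=0$ and $y=0$.

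## 4. SECOND ORDER CONDITIONS FOR PERIODIC OPTIMA

Define $F:C(-r,\tau;\mathbb R^n)\times L_\infty\to C(0,\tau;\mathbb R^n)$ and the Hamiltonian $H$ by

$$F(x,u)(t):=x(0)+\int_0^tf(x_s,u(s),s)\,ds,$$

$$H(\phi,u,y,t):=\frac1\tau g(\phi(0),u,t)-y^{\mathrm T}f(\phi,u,t).$$

Derivatives of $H$ refer to $(\phi,u)$. The smoothness assumption is now

(A5) $F$ and $G$ are of class $C^2$.

THEOREM 4.1. *Let $\Omega=\mathbb R^m$, assume* (A1), (A3), *and* (A5), *and let $(x^0,u^0)$ be optimal for* (P). *Let $y$ be any $\tau$-periodic solution of* (3.2) *with $l_0=1$ such that $\mathscr D_2H(x^0_t,u^0(t),y(t),t)=0$ a.e. Then*

$$\int_0^\tau\mathscr D^2H(x^0_t,u^0(t),y(t),t)\big((\zeta_t,v(t)),(\zeta_t,v(t))\big)\,dt\geq0 \tag{4.1}$$

*for every $\tau$-periodic solution $(\zeta,v)$ of* (3.1) *with $v\in L_\infty$.*

*Proof.* On $C_\tau\times L_\infty$ put

$$\Lambda(x,u):=G(x,u)+\int_0^\tau y^{\mathrm T}\,d\big(x-F(x,u)\big).$$

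Since $y$ has bounded variation, integration by parts shows that this Stieltjes integral is a bounded linear functional of the continuous function $x-F(x,u)$. So $\Lambda$ is of class $C^2$, and it equals $G$ on feasible pairs.

The first derivative of $\Lambda$ at $(x^0,u^0)$ vanishes, by (3.3), the density of $C^1_\tau$ in $C_\tau$, and $\mathscr D_2H=0$. Its second derivative in the direction $(\zeta,v)$ is the integral $\mathscr I$ in (4.1).

Lemma 3.1(ii), with $w=(\zeta_0,v)$, and (A1) give feasible pairs $(x^\varepsilon,u^\varepsilon)=(x^0,u^0)+\varepsilon(\zeta,v)+o(\varepsilon)$. By optimality and Taylor's formula,

$$0\leq\Lambda(x^\varepsilon,u^\varepsilon)-\Lambda(x^0,u^0)=\tfrac12\varepsilon^2\mathscr I+o(\varepsilon^2).\qquad∎$$

## 5. THE Π-CRITERION

Nothing from Sections 3 and 4 is used here. Consider (1.1), (1.2) without control constraint. Let $(x^1,u^1)$ be an optimal steady state, that is, a minimizer of $g(x,u)$ subject to $f(\bar x,u)=0$. Put $p:=(\bar x^1,u^1)$ and $\omega:=2\pi/\tau$.

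We assume that $f$ is twice Fréchet differentiable at $p$, and $g$ at $(x^1,u^1)$. These are the derivatives from which $\Pi$ is formed. In particular, $f$ is strictly differentiable at $p$. Linear and bilinear maps are extended to complex arguments by complex linearity in each argument. Set

$$L:=\mathscr D_1f(p),\qquad B:=\mathscr D_2f(p),\qquad\Delta(s):=sI-L(e^{s\cdot}I).$$

The nonresonance condition of [4] is

(A6) $\Delta(ik\omega)$ is invertible for every $k\in\mathbb Z$.

Since $\Delta(0)$ is invertible, the derivative of $(x,u)\mapsto f(\bar x,u)$ at $(x^1,u^1)$ is onto. By optimality and Lemma 2.1, $\mathscr Dg(x^1,u^1)$ vanishes on its kernel. This is the finite dimensional Lagrange rule: there is a unique $\lambda\in\mathbb R^n$ such that

$$H^1(\phi,u):=\frac1\tau\big[g(\phi(0),u)-\lambda^{\mathrm T}f(\phi,u)\big]$$

satisfies

$$\mathscr DH^1(p)(\bar x,u)=0\qquad\text{for all }(x,u)\in\mathbb R^n\times\mathbb R^m. \tag{5.1}$$

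Define the Hermitian matrix $\Pi(\omega)$ by

$$b^*\Pi(\omega)b:=\mathscr D^2H^1(p)(\overline{w_b},w_b),\qquad w_b:=\big(e^{i\omega\cdot}\Delta(i\omega)^{-1}Bb,\ b\big),\qquad b\in\mathbb C^m, \tag{5.2}$$

where $\overline{w_b}$ is the complex conjugate of $w_b$.

THEOREM 5.1 (Π-Criterion). *Let $(x^1,u^1)$ be an optimal steady state of the problem without control constraint. Let $f$ and $g$ be twice differentiable there, and assume* (A6). *For each $b\in\mathbb C^m$ and all small $\varepsilon>0$, the control*

$$u^\varepsilon(t):=u^1+2\varepsilon\operatorname{Re}(be^{i\omega t})$$

*has a $\tau$-periodic trajectory $x^\varepsilon=x^1+O(\varepsilon)$ with*

$$\frac1\tau\int_0^\tau g(x^\varepsilon,u^\varepsilon)\,dt=g(x^1,u^1)+\varepsilon^2\tau\,b^*\Pi(\omega)b+o(\varepsilon^2). \tag{5.3}$$

*Hence $(x^1,u^1)$ is proper if $b^*\Pi(\omega)b<0$ for some $b\in\mathbb C^m$, and in particular if $b^{\mathrm T}\Pi(\omega)b<0$ for some $b\in\mathbb R^m$.*

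*Proof. Step 1: The linear equation.* The matrices $\Delta(ik\omega)-ik\omega I$ are bounded in $k$. Together with (A6) this gives $|\Delta(ik\omega)^{-1}|\leq c/(1+|k|)$. For $h\in C_\tau$ with Fourier coefficients $\hat h(k)$, put

$$(Rh)(t):=\sum_{k\in\mathbb Z}\Delta(ik\omega)^{-1}\hat h(k)e^{ik\omega t}.$$

By the Cauchy–Schwarz and Bessel inequalities, the series converges uniformly and $\|Rh\|_\infty\leq c'\|h\|_\infty$. Its sum is real, because the terms with indices $\pm k$ are conjugate.

Each symmetric partial sum solves $\dot x=Lx_t+h_N$, where $h_N$ is the corresponding Fourier sum of $h$. Since $h_N\to h$ in $L_2$, we may pass to the limit in the integrated equation. Thus $Rh$ solves $\dot x=Lx_t+h$, and this equation shows that $R:C_\tau\to C^1_\tau$ is bounded.

*Step 2: The periodic response.* Consider the map

$$E(x,u)(t):=\dot x(t)-f(x_t,u(t))$$

from a neighborhood of the constant pair $(x^1,u^1)$ in $C^1_\tau\times C_\tau$ into $C_\tau$. It vanishes at that pair. Strict differentiability of $f$ at $p$, applied at each $t$, shows that $E$ is strictly differentiable there, with derivative $A(\xi,v)=\dot\xi-L\xi_t-Bv$. By Step 1, $K(h):=(Rh,0)$ is a bounded right inverse of $A$. By the definition of $\Delta$, the pair

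$$\xi(t):=2\operatorname{Re}\big(\Delta(i\omega)^{-1}Bb\,e^{i\omega t}\big),\qquad v(t):=2\operatorname{Re}(be^{i\omega t})$$

lies in $\ker A$. Lemma 2.1 therefore gives a periodic trajectory $x^\varepsilon=x^1+\varepsilon\xi+o(\varepsilon)$ for the control $u^\varepsilon=u^1+\varepsilon v$. Uniformly in $t$,

$$d(t):=(x^\varepsilon_t,u^\varepsilon(t))-p=\varepsilon\big(e^{i\omega t}w_b+e^{-i\omega t}\overline{w_b}\big)+o(\varepsilon). \tag{5.4}$$

*Step 3: The cost.* We have $f(p)=0$ and $\int_0^\tau f(x^\varepsilon_t,u^\varepsilon)\,dt=\int_0^\tau\dot x^\varepsilon\,dt=0$. So, by Taylor's formula,

$$\begin{aligned}\frac1\tau\int_0^\tau g(x^\varepsilon,u^\varepsilon)\,dt-g(x^1,u^1)&=\int_0^\tau\big[H^1(p+d(t))-H^1(p)\big]dt\\&=\mathscr DH^1(p)\int_0^\tau d(t)\,dt+\frac12\int_0^\tau\mathscr D^2H^1(p)(d(t),d(t))\,dt+o(\varepsilon^2).\end{aligned}$$

By periodicity, $\int_0^\tau x^\varepsilon(t+\theta)\,dt$ does not depend on $\theta$. The first component of $\int_0^\tau d(t)\,dt$ is therefore a constant function, and the linear term vanishes exactly, by (5.1).

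Insert (5.4) in the quadratic term. The terms containing $e^{\pm2i\omega t}$ integrate to zero, and the two mixed terms together give $\varepsilon^2\tau\,\mathscr D^2H^1(p)(\overline{w_b},w_b)$. This is (5.3). ∎

COROLLARY (Legendre condition). *Let $f$ and $g$ be twice differentiable at a steady state, and let $\Delta(0)$ be invertible. If, without control constraint, this steady state is optimal among $\tau$-periodic pairs for all small $\tau$, then $\mathscr D_2\mathscr D_2(g-\lambda^{\mathrm T}f)$ is positive semidefinite there.*

*Proof.* For small $\tau$ condition (A6) holds, so $\tau\Pi(\omega)\geq0$ by (5.3). As $\tau\to0$ we have $\Delta(i\omega)^{-1}\to0$, and hence $w_b\to(0,b)$. Since $\tau H^1$ does not depend on $\tau$, the claim follows from (5.2). ∎

*Remark 5.1.* The function $H^1$ is $H(\cdot,\cdot,\lambda/\tau)$ in the notation of [4]. Splitting (5.2) into its four partial derivatives gives the matrix [4, (6.9)]. Two points of the printed text need correction.

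First, each factor $\Delta^{-1}(-i\omega)$ must be paired with $e^{-i\omega\cdot}$, as it is in the Fourier expansion used in the proof there.

Second, $\lambda$ must have the sign that makes $H^1$ stationary. This agrees with [4, (5.5), (5.6)] and is opposite to the sign in [4, (4.3)]. The other choice would make the criterion false. For $\dot x=-x+u^2$ and $g=x$, it gives $\Pi=-2/\tau$ at the origin, although the cost of every periodic pair is the mean of $u^2$ and hence nonnegative. Definition (5.2) gives $\Pi=2/\tau$.
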